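\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{Ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\VS}{V^{\mathrm{St}}}
\newcommand{\VT}{V^{\mathrm{tm}}}

\title{\bf Sharp Thresholds for Collective Threats in Leader-Follower Linear-Quadratic Stochastic Graphon Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the leader-follower linear-quadratic graphon game of Chen and Shi, the leader can raise the costs of all followers at once by making its own state volatile. A continuum of followers ignores this. We determine how large such a collective threat must be to matter in a network of $N$ followers who use only private information. The leader observes the average states of groups of a fixed size $n$, commits to a randomized strategy of severity at most $K_N\to\infty$, and selects an exact Nash equilibrium with bounded follower costs. Suppose that the followers' controls are hidden by additive noise, that the Nash response of the continuum is unique, and that the leader can punish at arbitrarily late times. Then the critical severity is $\tau\log N$ for $n=1$, with an explicit constant $\tau$, and has exact order $N^{n-1}$ for $n\ge2$. For every graphon, the leader's limit value is the graphon Stackelberg value below the threshold and the team optimum above it. If the followers instead control their drift and diffusion separately, any diverging severity yields the team optimum.
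\end{abstract}

\section{Introduction}

{\it Mean-field games}, due to Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, replace a large population by a continuum in which no single player can affect the others. Graphon games keep this principle while allowing heterogeneous interactions; see Parise and Ozdaglar \cite{PO}, Caines and Huang \cite{CH} and Aurell et al.\ \cite{ACL}.

Stochastic {\it linear-quadratic} (LQ) Stackelberg games were treated by Yong \cite{Yong} for one follower and by Moon and Ba\c{s}ar \cite{MB} for a large population. Chen and Shi \cite{CS1} introduced the version with a continuum of graphon-coupled followers. In \cite{CS2} they generalized it and showed that the limiting strategies induce approximate equilibria of finite networks. Bensoussan et al.\ \cite{BHWY} obtained convergence rates for mean-field Stackelberg games. Djete \cite{Djete} proved convergence of a principal's value when the common payment is an arbitrary function of the agents' paths, with values in a fixed compact set.

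A leader who can punish without limit may do much better, and can often reach its team optimum; see Ba\c{s}ar and Selbuz \cite{BS} and Hern\'andez et al.\ \cite{HHHP}. Large and rare penalties go back to Mirrlees \cite{Mirrlees}, and penalties triggered by the total output of a group to Holmstr\"om \cite{Holmstrom}. Levine and Pesendorfer \cite{LP} pointed out that a continuum can misrepresent a finite population whose deviations are perfectly observed. With bounded payoffs, exogenous noise removes the discrepancy, because the total influence of independent players is limited; see Fudenberg et al.\ \cite{FLP} and Al-Najjar and Smorodinsky \cite{AS}. Sugaya and Wolitzky \cite{SW} developed information-theoretic bounds of this kind for repeated games with individual noise, and found collective incentives to be far weaker than individual ones.

The problem of this paper lies between bounded and unlimited punishment. We consider the $N$-follower form of the model in \cite{CS1}:
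\begin{equation}\label{state}
\begin{cases}
\dd X^i_t=(A^f_tX^i_t+B^f_t\alpha^i_t+C^f_tG_NX^i_t+b^f_t)\dd t\\
\qquad\quad+(D^f_tX^i_t+E^f_t\alpha^i_t+F^f_tG_NX^i_t+\sigma^f_t)\dd W^i_t,\qquad X^i_0=x_0^i,\\
\dd X^l_t=(A^l_tX^l_t+B^l_t\alpha^l_t+C^l_tM^N_t+b^l_t)\dd t\\
\qquad\quad+(D^l_tX^l_t+E^l_t\alpha^l_t+F^l_tM^N_t+\sigma^l_t)\dd W^l_t,\qquad X^l_0=x_0^l,
\end{cases}
\end{equation}
where $G_NX^i$ is the network aggregate and $M^N=N^{-1}\sum_iX^i$. With $U^i=(X^i,G_NX^i,X^l)$ and $U^l=(X^l,M^N)$, the costs are
\begin{equation}\label{costs}
\begin{aligned}
J^i_N&=\frac12\mathbf E\Big[\int_0^T\big\{U_t^{i\top}Q^f_tU^i_t+\alpha_t^{i\top}R^f_t\alpha^i_t\big\}\dd t+U_T^{i\top}G^fU^i_T\Big],\\
J^l_N&=\frac12\mathbf E\Big[\int_0^T\big\{U_t^{l\top}Q^l_tU^l_t+\alpha_t^{l\top}R^l_t\alpha^l_t\big\}\dd t+U_T^{l\top}G^lU^l_T\Big].
\end{aligned}
\end{equation}
In the continuum, each follower's cost contains the term $\mathrm{tr}\{Q^{f,33}_t\varSigma_t\}$, where $\varSigma_t$ is the covariance of $X^l_t$. It drops out of the equilibrium in \cite{CS1} because no follower can change it. In a finite network the leader can make it depend on what it observes. {\it How large must the leader be able to make this term before the graphon game stops predicting its value?}

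We let the leader observe the averages of groups of $n$ followers and bound the severity of its strategy by $K_N\to\infty$. Followers use private information. The leader selects among exact Nash equilibria with bounded follower costs (Definition \ref{def:value}). The two benchmarks are the graphon Stackelberg value $\VS$ and the team optimum $\VT$, which the leader would obtain by choosing all controls itself. Our results are the following; they assume that the leader can punish at arbitrarily late times.

(1) Suppose that the followers' controls are hidden by additive noise and that the continuum has a unique Nash response. For $n=1$, the limit value is $\VS$ if $\limsup K_N/\log N<\tau$, and $\VT$ if $\liminf K_N/\log N>\tau$. For scalar followers, $\tau=R^f(\sigma^f/B^f)^2$.

(2) Under the same assumptions, for each $n\ge2$, the limit value is $\VS$ if $K_N/N^{n-1}\to0$, and $\VT$ if $K_N/N^{n-1}\to\infty$. Thus observing the followers in pairs already raises the threshold from order $\log N$ to order $N$. Neither threshold depends on the graphon.

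(3) If the followers control drift and diffusion separately, as Assumption (A3) of \cite{CS1} requires, the limit value is $\VT$ for every $K_N\to\infty$. This is the mechanism of \cite{LP}, and we include it for contrast.

To our knowledge, the thresholds in (1) and (2) are new. The influence bounds of \cite{FLP,AS,SW} do not suffice here, since a follower who controls a drift can reshape the law of her own noise. We combine them with a continuity argument, which shows that below the threshold the members of a group keep each other's noise regular. Informally, the exponent $n-1$ arises as follows. The leader keeps each member of a group below a barrier by an alarm on their sum. An overshoot $x$ is noticed only if the $n-1$ others are all within about $x$ of their barriers, so a penalty $K$ tolerates $x\approx K^{-1/(n-1)}$. The expected penalty caused by one group has the same order, and the leader can afford $o(1/N)$ per group.

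Sections 2 and 3 contain the tools and the formulation. Section 4 proves the results above, using a theorem on a single group that is established in Section 5. Section 6 discusses limitations.

\section{Preliminaries}

\subsection{Graphons and finite networks}

Let $I=[0,1]$, let $G:I^2\to[0,1]$ be symmetric and Borel, and write $Gx^u=\int_IG(u,v)x^v\dd v$. Let $x_0:I\to\R^{n_1}$ be bounded and Borel. Fix $n\ge1$ and let $N$ run through the multiples of $n$.

Cut $I$ into $N$ equal intervals, one for each follower, and let $x_0^i$ be the average of $x_0$ on the $i$th interval. Consecutive blocks of $n$ followers are called {\it groups}, and $g(i)$ is the group of $i$. Let $G_{gg'}$ be the average of $G$ on the rectangle belonging to the groups $g,g'$, and put
\[
G_Nx^i=\frac1N\sum_jG_{g(i)g(j)}x^j .
\]
We identify vectors indexed by followers with step functions on $I$. Then $(x_0^i)_i\to x_0$ in $L^2(I)$, and $G_N\to G$ in $L^2(I^2)$, hence in operator norm.

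\subsection{Relative entropy on Wiener space}

Write $\KL(\mu|\nu)$ for relative entropy and $d^2(\mu,\nu)=\int(\sqrt{\dd\mu}-\sqrt{\dd\nu})^2$ for the squared Hellinger distance. We use the standard inequalities
\begin{equation}\label{hell}
d^2(\mu,\nu)\le\KL(\mu|\nu),\qquad \Big\|\int\Psi\,\dd(\mu-\nu)\Big\|^2\le2d^2(\mu,\nu)\int\|\Psi\|^2\dd(\mu+\nu),
\end{equation}
where $\Psi$ takes values in a Hilbert space. We also use superadditivity: relative to a product measure, the entropies of the marginals sum to at most the entropy of the joint law.

Let $\mathcal C$ be the space of continuous real paths on $[0,T]$ starting at $0$, with norm $|\cdot|_\infty$ and Wiener measure $\gamma$. We embed $H=L^2(0,T)$ in $\mathcal C$ by $h\mapsto\int_0^\cdot h_t\dd t$, and denote by $\mu^h$ the image of $\mu$ under $y\mapsto y+h$. If $\mu\ll\gamma$, the Cameron--Martin theorem implies that the even function $t\mapsto d(\mu^{th},\mu)$ is continuous.

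\begin{dfn}
A private control is a filtered probability space carrying a Brownian motion $W$ and a progressively measurable process $\alpha$ with $\E\int_0^T|\alpha_t|^2\dd t<\infty$. If $\alpha$ is scalar, its output is $Y=W+\int_0^\cdot\alpha_t\dd t$.
\end{dfn}

\begin{prp}\label{gibbs}
Let $\tau>0$, let $\phi:\mathcal C\to[0,\infty)$ be Borel, and put $\mathcal Z=\int e^{-\phi/\tau}\dd\gamma$ and $\mu_\phi=\mathcal Z^{-1}e^{-\phi/\tau}\gamma$. A private control whose output has law $\mu$ satisfies
\[
\frac\tau2\E\int_0^T\alpha_t^2\dd t+\E\phi(Y)\ge-\tau\log\mathcal Z+\tau\KL(\mu|\mu_\phi),
\]
and the left side equals $-\tau\log\mathcal Z$ for some private control.
\end{prp}

\begin{proof}
By F\"ollmer's theorem \cite{Follmer,Lehec}, $\KL(\mu|\gamma)\le\frac12\E\int_0^T\alpha_t^2\dd t$, and every law of finite entropy is the output law of a private control for which equality holds. It remains to note that $\tau\KL(\mu|\gamma)+\int\phi\,\dd\mu=-\tau\log\mathcal Z+\tau\KL(\mu|\mu_\phi)$.
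\end{proof}

This correspondence between drift control and entropy was used in contract theory by H\'ebert \cite{Hebert}. The next estimate says that a shift of a sum can be absorbed by any one summand.

\begin{lemma}\label{shift}
Let $Y^1,\dots,Y^n$ be independent, with laws $\mu_j$ equivalent to $\gamma$, and let $S=\sum_jY^j$. If $d^2(\mu_j^h,\mu_j)\le\eta$ for all $j$, then every bounded Borel $\Psi\ge0$ satisfies
\[
\E\Psi(S+h)\le4n\,\E\Psi(S)+(4\eta)^n\sup\Psi .
\]
\end{lemma}

\begin{proof}
Let $\rho_j=\dd\mu_j^h/\dd\mu_j$ and $\mathcal B_j=\{\rho_j(Y^j+h)>4\}$. Since $\rho\le4(\sqrt\rho-1)^2$ for $\rho>4$, we have $\PP(\mathcal B_j)=\int_{\rho_j>4}\rho_j\dd\mu_j\le4\eta$. A change of the $j$th variable gives
\[
\E[\Psi(S+h);\mathcal B_j^c]=\E[\Psi(S)\rho_j(Y^j);\rho_j(Y^j)\le4]\le4\E\Psi(S).
\]
Sum over $j$, and use $\PP(\bigcap_j\mathcal B_j)\le(4\eta)^n$.
\end{proof}

\section{Problem formulation}

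\subsection{Notations}

The states of a follower and of the leader have dimensions $n_1,n_2$, their controls have dimensions $m_1,m_2$, and all Brownian motions are scalar. Positive constants $c,C$ may change from line to line. They never depend on $N$, on the follower or on the group.

\begin{Ass}[H1]
The coefficients are deterministic and measurable. The functions $b^f,\sigma^f,b^l,\sigma^l$ are square-integrable and the others are bounded. The weights $Q^f,G^f,Q^l,G^l$ are positive semidefinite, and $R^f,R^l$ are uniformly positive definite.
\end{Ass}

The leader has its own probability space, with expectation $\E^l$. It is generated by three independent objects: $W^l$, a square-integrable $x_0^l$, and a fair random sign $\varsigma$. The last two are known at time $0$. Let $\mathcal U^l$ be the Hilbert space of square-integrable progressively measurable controls on this space. We call a process {\it plain} if it does not depend on $\varsigma$. From now on, $\E$ integrates over the followers' randomness only.

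Let $\mathbb H$ be the Hilbert space obtained from the $\R^{2n_1+n_2}$-valued processes on the leader's space with the seminorm
\[
\|U\|^2=\E^l\Big[\int_0^TU_t^\top Q^f_tU_t\dd t+U_T^\top G^fU_T\Big].
\]
For $a\in\mathcal U^l$, let $X^a$ solve $\dd X^a=(A^lX^a+B^la)\dd t+(D^lX^a+E^la)\dd W^l$ with $X_0^a=0$. Put $\Gamma a=(0,0,X^a)\in\mathbb H$, and call $\mathsf h(a)=\frac12\|\Gamma a\|^2$ the {\it harm} of $a$. If $U$ and $\beta$ are plain, then
\begin{equation}\label{coin}
\tfrac12\|U+\Gamma(\varsigma\beta)\|^2=\tfrac12\|U\|^2+\mathsf h(\beta).
\end{equation}
So adding $\varsigma\beta$ to a plain control leaves the mean of $X^l$ unchanged and costs every follower exactly $\mathsf h(\beta)$.

Finally, let $\mathsf J(a,M)$ be the leader's cost when it uses $a$ and the population mean is the deterministic path $M$. By linear SDE estimates, $\mathsf J$ is convex, $\mathsf J(a,M)\ge c\|a\|^2$, and $\sqrt{\mathsf J}$ is Lipschitz when paths carry the norm $|M|_*^2=\int_0^T|M_t|^2\dd t+|M_T|^2$.

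\subsection{Formulation of the problem}

Each follower chooses a private control, and (\ref{state}) is solved on the product of their spaces and the leader's. The leader observes the group averages $n^{-1}\sum_{i\in g}X^i$. When the matrix $(G_{gg'})$ is invertible, this is the same as observing the aggregates $G_NX^i$.

\begin{dfn}
A strategy of the leader is a Borel map $\mathbf a$ from observed paths to $\mathcal U^l$, such that paths agreeing on $[0,t]$ give controls agreeing on $[0,t]$. Its severity is the supremum of $\mathsf h(\mathbf a)$ over all paths.
\end{dfn}

Let $U^i_0$ be the vector $U^i$ computed with $\alpha^l=0$, regarded as a random element of $\mathbb H$. The leader does not enter the followers' dynamics, so (\ref{costs}) becomes
\[
J^i_N=\frac12\E\Big[\int_0^T\alpha_t^{i\top}R_t^f\alpha_t^i\dd t+\|U^i_0+\Gamma\mathbf a\|^2\Big],\qquad J^l_N=\E\,\mathsf J(\mathbf a,M^N).
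\]
A {\it Nash equilibrium} for $\mathbf a$ is a profile of private controls in which no follower can lower her cost by changing her own.

\begin{dfn}\label{def:value}
Let $K_N\to\infty$. An admissible sequence consists, for all large $N$, of a strategy of severity at most $K_N$ and a Nash equilibrium for it, such that $\sup_N\max_iJ^i_N<\infty$. The limit value is $V$ if

(1) every admissible sequence satisfies $\liminf J_N^l\ge V$;

(2) for each $\epsilon>0$, some admissible sequence satisfies $\limsup J_N^l\le V+\epsilon$.
\end{dfn}

The bound on $J^i_N$ is a participation constraint whose level is arbitrary but independent of $N$. Our constants may depend on it.

The {\it continuum game} is that of \cite{CS1}. In (\ref{state}) and (\ref{costs}), the index $i$ becomes $u\in I$, $G_N$ becomes $G$, $M^N$ becomes $\int_IX^u\dd u$, and the leader chooses an element of $\mathcal U^l$. We denote by $\VT$ the infimum of the leader's cost in this game over the controls of all players.

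\begin{Ass}[H2]
For every $t<T$ there is a plain $\beta\in\mathcal U^l$ that vanishes on $[0,t]$ and has $\mathsf h(\beta)=1$.
\end{Ass}

\begin{Ass}[H3]
$m_1=1$ and $D^f=E^f=F^f=0$. The coefficients $\sigma^f,B^f,R^f$ are constant, and $B^f=\kappa\sigma^f\ne0$ for some real $\kappa$. We put $\tau=R^f/\kappa^2$.
\end{Ass}

\begin{Ass}[H4]
In the continuum game, the followers have exactly one Nash equilibrium for $\alpha^l=0$, up to null sets.
\end{Ass}

Condition (H2) holds, for example, if $B^l$ is a nonzero constant and $Q^{f,33}$ is positive definite. Under (H3) we rescale the controls so that $\kappa=1$ and $R^f=\tau$. Follower $i$ then enters (\ref{state}) only through $\sigma^f\dd Y^i$, where $Y^i$ is her output. In this sense her control is hidden.

\subsection{The continuum game and its finite approximation}

For $v\in\mathbb V=L^2(I;L^2(0,T;\R^{m_1}))$, let $\bar X$ solve
\begin{equation}\label{ode}
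\dot{\bar X}^u=A^f\bar X^u+B^fv^u+C^fG\bar X^u+b^f,\qquad\bar X_0^u=x_0^u,
\end{equation}
and put $M[v]=\int_I\bar X^u\dd u$. By \cite[Theorem 3.1]{CS1}, the graphon aggregate and the population mean of the continuum are deterministic. They therefore equal $G\bar X$ and $M[v]$, with $v^u=\E\alpha^u$. (The index space in \cite{CS1} extends the Lebesgue space. Since $G$ is Borel, conditioning $v$ on the Borel sets changes neither quantity.) Hence
\begin{equation}\label{team}
\VT=\inf\{\mathsf J(a,M[v]):a\in\mathcal U^l,\ v\in\mathbb V\}.
\end{equation}
By convexity, plain controls $a$ suffice here.

For a step function $v$, define $M_N[v]$ in the same way from $G_N$ and $(x_0^i)_i$. Gronwall's inequality gives
\begin{equation}\label{Mconv}
|M_N[v]-M[v]|_*\le o(1)(1+\|v\|).
\end{equation}
Along an admissible sequence, the mean controls $v_N=(\E\alpha^i)_i$ are bounded. If $J_N^l<\infty$, then $\bar a_N=\E\mathbf a$ exists, and Jensen's inequality gives
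\begin{equation}\label{jensen}
J^l_N\ge\mathsf J(\bar a_N,M_N[v_N]).
\end{equation}
In particular, under (H1) every admissible sequence has $\liminf J_N^l\ge\VT$.

Now assume (H3). For $y\in\mathcal C$ put $Ly=(x,0,0)\in\mathbb H$, where $\dd x=A^fx\,\dd t+\sigma^f\dd y$ and $x$ starts at $0$. For an operator from $\mathcal C$ to $\mathbb H$, a star denotes the adjoint of its restriction to $H$. Let $U^u[a,v]=(\bar X^u,G\bar X^u,X^l)$, with $X^l$ driven by $a$ and $M[v]$, and define the followers' marginal cost
\[
\cN(a,v)^u=\tau v^u+L^*U^u[a,v].
\]
It is affine: $\cN(a,v)=\mathcal Av+\cN(a,0)$ for a bounded operator $\mathcal A$ on $\mathbb V$.

\begin{prp}\label{continuum}
Assume (H1) and (H3). The Nash equilibria of the continuum for $a$ correspond, through their means, to the solutions of $\cN(a,v)=0$. Condition (H4) holds if and only if $\mathcal A$ is invertible.
\end{prp}

\begin{proof}
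Write $\alpha^u=v^u+\tilde\alpha^u$ with $\tilde\alpha^u$ centered. The cost of follower $u$ is
\[
\tfrac\tau2\|v^u\|^2+\tfrac12\|U^u[a,v]\|^2+\tfrac12\E\big[\tau\|\tilde\alpha^u\|^2+\|L(W^u+\tilde\alpha^u)\|^2\big].
\]
The last term has a unique minimizer, which is the same functional of $W^u$ for every $u$. With the aggregates frozen, the other terms are minimal exactly when $\cN(a,v)^u=0$.

The operator $\mathcal A-(\tau+L^*L)$ factors through the paths $\int_0^\cdot Gv\,\dd t$ and $\int_0^\cdot\int_Iv\,\dd u\,\dd t$. These depend compactly on $v$, by the compactness of $G$ and the Arzel\`a--Ascoli theorem. The Fredholm alternative gives the last assertion.
\end{proof}

In particular, (H4) holds when $\tau$ is large. Under (H4), let $v(a)$ solve $\cN(a,v)=0$. The {\it graphon Stackelberg value} is
\[
\VS=\min_{a\in\mathcal U^l}\mathsf J(a,M[v(a)]).
\]
The minimum exists by convexity and coercivity. Averaging $a$ over $\varsigma$ does not change $v(a)$, so the random sign does not affect $\VS$.

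\begin{prp}\label{finite}
Assume (H1) and (H3).

(1) The group averages and the sums $S^g=\sum_{i\in g}Y^i$, taken over all groups, are continuous nonanticipative functions of each other.

(2) $U_0^i=L_i^0+\sum_jL_{ij}Y^j$, where $\|L_i^0\|\le C$ and the operators $L_{ij}:\mathcal C\to\mathbb H$ satisfy $\|L_{ii}-L\|\le C/N$ and $\|L_{ij}\|\le C/N$ for $j\ne i$. The operator $L_{ii}$ depends only on $g(i)$.

(3) For step functions $v$, put $\cN_N(a,v)^i=\tau v^i+L_{ii}^*(L_i^0+\sum_jL_{ij}v^j+\Gamma a)$. Then
\[
\|\cN_N(a,v)-\cN(a,v)\|\le o(1)(1+\|a\|+\|v\|).
\]

(4) Assume also (H4), and let step functions $z_N$ converge to $z$ in $\mathbb V$. For large $N$, the equation $\cN_N(a,v)+z_N=0$ has a unique solution, and it converges to the solution of $\cN(a,v)+z=0$.
\end{prp}

\begin{proof}
Summing (\ref{state}) over each group gives a closed linear system for the group sums, driven by $\sigma^fS^g$. Since $\sigma^f\ne0$, this proves (1).

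The response $(x^k)_k$ of the states to a path $y$ of follower $j$ solves
\[
\dd x^k=(A^fx^k+C^fG_Nx^k)\dd t+\mathbf 1_{k=j}\sigma^f\dd y.
\]
Gronwall's inequality gives $\sum_k|x^k|_\infty\le C|y|_\infty$. Hence the responses of every $G_NX^k$, of $M^N$, of $X^l$, and of $X^k$ for $k\ne j$ are at most $C|y|_\infty/N$. Together with the boundedness of $x_0$ and the symmetry within a group, this proves (2). Part (3) follows from (2) and the stability of (\ref{ode}) with respect to $G$ and $x_0$.

By (3) and Proposition \ref{continuum}, the linear part of $\cN_N(a,\cdot)$ is bounded below uniformly in large $N$. It is the sum of $\tau$ and a compact operator on $H^N$, so it has a uniformly bounded inverse. The solutions $v_N$ are therefore bounded, and (3) gives $\cN(a,v_N)+z\to0$. This proves (4).
\end{proof}

\section{Solving Stackelberg games with collective threats}

We call the sequence $K_N\to\infty$ {\it subcritical} or {\it supercritical} according to the following table.
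\[
\begin{array}{c|c|c}
&\text{subcritical}&\text{supercritical}\\\hline
n=1&\limsup K_N/\log N<\tau&\liminf K_N/\log N>\tau\\
n\ge2&K_N/N^{n-1}\to0&K_N/N^{n-1}\to\infty
\end{array}
\]

\subsection{The followers' problem}

We first show that, under subcritical threats, the followers asymptotically obey the first-order condition of a game without threats.

\begin{thm}\label{negligible}
Assume (H1) and (H3), and let $K_N$ be subcritical. Then $\|\cN_N(\bar a_N,v_N)\|\to0$ for every admissible sequence, along those $N$ for which $J_N^l<\infty$.
\end{thm}

\begin{proof}
Write $K=K_N$ and $\cN^i=\cN_N(\bar a_N,v_N)^i$. We may assume $1\le K\le N^n$. Put $Z=\Gamma\mathbf a$, $\Pi=\frac12\|Z\|^2\le K$ and $\pi=\E\Pi$. By Proposition \ref{finite}, $Z$ is a function of the independent sums $S^g$. Conditional expectations are defined at every point by integrating out the other variables.

{\it Step 1: the equilibrium laws.} Follower $i$ faces the problem of Proposition \ref{gibbs} with $\phi_i(y)=\frac12\E[\|U^i_0+Z\|^2|Y^i=y]$. Thus $Y^i$ has law $\mu_i=e^{(J^i_N-\phi_i)/\tau}\gamma$, and the bound on $J^i_N$ gives
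\begin{equation}\label{density}
e^{-\phi_i/\tau}\gamma\le\mu_i\le C\gamma .
\end{equation}
It follows that $\E|Y^i|_\infty^2\le C$ and $\E\|U_0^i\|^2\le C$. The triangle inequality and the bound on $J_N^i$ then give
\begin{equation}\label{apriori}
\pi\le C,\qquad\|\cN^i\|\le C,\qquad\sqrt{\phi_i(y)}\le\sqrt K+C(1+|y|_\infty).
\end{equation}
Since $\|\cN_N\|^2=N^{-1}\sum_i\|\cN^i\|^2$, it suffices to show that $\cN^i\to0$ uniformly outside $o(N)$ groups.

{\it Step 2: the influence of a group.} For $x\in\mathcal C$, define
\[
Z_g(x)=\E[Z|S^g=x]-\E Z,\qquad f_g(x)=\frac{1+\E[\Pi|S^g=x]}{1+\pi},
\]
and, with $\chi(f)=f\log f-f+1\ge(\sqrt f-1)^2$,
\[
\Psi_g=\frac{\chi(f_g)}{\log N}+\|Z_g\|^2+\frac1N .
\]
The variables $Z_g(S^g)$ are orthogonal projections of $Z$ on mutually orthogonal subspaces, so $\sum_g\E\|Z_g(S^g)\|^2\le2\pi$. The $f_g$ are the marginal densities of $(1+\Pi)/(1+\pi)$, so superadditivity gives $\sum_g\E\chi(f_g(S^g))\le\log(1+K)$. Therefore
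\begin{equation}\label{budget}
\sum_g\E\Psi_g(S^g)\le C,\qquad\sup\Psi_g\le CK .
\end{equation}

{\it Step 3: deterministic deviations.} Fix $g$, write $S=S^g$, and let $i\in g$ and $\|h\|\le1$. Suppose that follower $i$ replaces $\alpha^i$ by $\alpha^i+h$. This replaces $S$ by $S+h$, and $Z,\Pi$ by variables $Z^h,\Pi^h$. Expanding her cost and applying Proposition \ref{gibbs} and (\ref{hell}), we get
\begin{equation}\label{nash}
\tau d^2(\mu_i^h,\mu_i)\le\langle\cN^i,h\rangle+C\|h\|^2+\Delta_i(h),
\end{equation}
where $\Delta_i(h)=\E[\Pi^h-\Pi]+\E\langle U_0^i+L_{ii}h,Z^h-Z\rangle$.

Split $U^i_0+L_{ii}h=\Theta_1+\Theta_2+\Theta_3$. Here $\Theta_1$ is the conditional expectation given $Y^i$, while $\Theta_2$ and $\Theta_3$ are the sums of $L_{ij}(Y^j-\E Y^j)$ over $j\in g\setminus\{i\}$ and over $j\notin g$. Their second moments are at most $C$, $C/N^2$ and $C/N$, respectively. Put $r_i(x)=\E[\langle\Theta_3,Z\rangle|S=x]$. Then
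\[
r_i^2\le Cf_g/N\le C(1+\chi(f_g))/N\le C\Psi_g.
\]
Writing $\nabla_h\varphi=\varphi(S+h)-\varphi(S)$, we have
\begin{equation}\label{split}
\Delta_i(h)=(1+\pi)\E\nabla_hf_g+\E\langle\Theta_1,\nabla_hZ_g\rangle+\E\langle\Theta_2,\nabla_hZ_g\rangle+\E\nabla_hr_i .
\end{equation}
We estimate these terms by means of
\[
e=\E[\Psi_g(S)+\Psi_g(S+h)+\Psi_g(S-h)].
\]

{\it Step 4: the case $n=1$.} Choose $\delta>0$ with $K\le(1-2\delta)\tau\log N$ for large $N$. By (\ref{budget}), all but $o(N)$ followers satisfy $\E\Psi_g(S)\le N^{-1+\delta/2}$. Consider one of them. Put $\varrho=(\log N)^{1/4}$ and $\mathcal B=\{|y|_\infty\le\varrho,\ \int h\,\dd y\le\varrho\}$. By (\ref{density}), (\ref{apriori}) and the Cameron--Martin formula,
\[
\frac{\dd\mu_i^h}{\dd\mu_i}\le C\exp\big\{\varrho+(\sqrt K+C\varrho)^2/\tau\big\}\le N^{1-\delta}\quad\text{on }\mathcal B,
\]
while $\mu_i^h(\mathcal B^c)\le C\gamma^h(\mathcal B^c)\le C\exp(-c\varrho^2)$. The same holds for $-h$, so
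\[
e\le3N^{-\delta/2}+CK\exp(-c\varrho^2)=o(1/\log N).
\]
Since $|f-1|\le2\sqrt{\chi(f)}+\chi(f)$, the Cauchy--Schwarz inequality in (\ref{split}) gives $\Delta_i(\pm h)=o(1)$, uniformly in $\|h\|\le1$. By (\ref{nash}), $\|\cN^i\|\le Ct+o(1)/t$ for each $t\in(0,1]$. This proves the theorem for $n=1$.

{\it Step 5: the case $n\ge2$.} Put $\eta=\eta(h)=\max_{j\in g}d^2(\mu_j^h,\mu_j)$. Decompose
\[
f_g-1=\psi+(f_g-N^{1/4})^+,\qquad\psi=\min(f_g,N^{1/4})-1.
\]
For large $N$,
\[
\psi^2\le4N^{1/4}\chi(f_g)\le N^{1/3}\Psi_g,\qquad(f_g-N^{1/4})^+\le8\chi(f_g)/\log N\le8\Psi_g .
\]
Choose $j\in g\setminus\{i\}$. The shift of $S$ can be regarded as a shift of $Y^j$, on which $\Theta_1$ does not depend. Applying (\ref{hell}) in the variable $Y^j$ bounds the second and fourth terms of (\ref{split}) by $C\sqrt{\eta e}$. The third is at most $C\sqrt e/N\le Ce$. Applying (\ref{hell}) also to $\psi$, we obtain
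\begin{equation}\label{first}
|\Delta_i(\pm h)-(1+\pi)\E\nabla_{\pm h}\psi|\le C(\sqrt{\eta e}+e),\qquad|\E\nabla_{\pm h}\psi|\le CN^{1/6}\sqrt{\eta e}.
\end{equation}
Moreover, $-\E[\nabla_h\psi+\nabla_{-h}\psi]$ is the integral of $\psi(S)$ when the laws of $Y^i$ and $Y^j$ are replaced by $\mu_i^h-\mu_i$ and $\mu_j^{-h}-\mu_j$. Using (\ref{hell}) in both variables gives
\begin{equation}\label{second}
|\E[\nabla_h\psi+\nabla_{-h}\psi]|\le CN^{1/6}\eta\sqrt e .
\end{equation}

Since $K=o(N^{n-1})$, we can choose $\theta=\theta_N\le N^{-1/2}$ with $N\theta\to\infty$ and $K\theta^{n-1}\to0$. By (\ref{budget}), all but $o(N)$ groups satisfy $\E\Psi_g(S)\le\theta$. Consider one of them, and let $\|h\|^2\le\theta$.

Suppose that $\eta\le C_0\theta$ for some constant $C_0$. For all $N$ beyond a bound depending on $C_0$, Lemma \ref{shift} gives
\[
\E\Psi_g(S\pm h)\le4n\theta+CK(4C_0\theta)^n\le5n\theta,
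\]
so $e\le11n\theta$. Add the inequalities (\ref{nash}) for $h$ and $-h$, for a member attaining the maximum $\eta$. By (\ref{first}) and (\ref{second}),
\[
2\tau\eta\le C\theta+C\sqrt{\eta\theta}+CN^{-1/12}\eta .
\]
Hence $\eta\le C_1\theta$, where $C_1$ does not depend on $C_0$.

Take $C_0=2C_1$. The continuous function $t\mapsto\eta(th)$ vanishes at $0$ and, on $[0,1]$, takes no value in $(C_1\theta,2C_1\theta]$. Thus $\eta(h)\le C_1\theta$ and $e\le11n\theta$ whenever $\|h\|^2\le\theta$. Now (\ref{nash}) and (\ref{first}) give $|\langle\cN^i,h\rangle|\le CN^{1/6}\theta$ for every $i\in g$. Therefore $\|\cN^i\|\le CN^{1/6}\sqrt\theta\le CN^{-1/12}$.
\end{proof}

\subsection{The leader's problem}

With supercritical threats, the leader can imitate a separate linear tax $\int z^g\dd Y^i$ on each group, although its only instrument hurts everyone equally.

\begin{thm}\label{enforce}
Assume (H1)--(H4), and let $K_N$ be supercritical. For every plain $a\in\mathcal U^l$, every $v\in\mathbb V$ and every $\epsilon>0$, some admissible sequence satisfies $\limsup J_N^l\le\mathsf J(a,M[v])+\epsilon$.
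\end{thm}

\begin{proof}
{\it Step 1: the target means.} Put $z=-\cN(a,v)$. Since $\mathcal A$ is invertible, an arbitrarily small change of $v$ makes $z$ a step function on finitely many intervals of $I$, with nonzero values in $C_c^\infty(0,t_0)$ for some $t_0<T$. It suffices to obtain $J_N^l\to\mathsf J(a,M[v])$ in this case.

Let $z^g$ be the value of $z$ at the midpoint of group $g$, and put $z_N^i=z^{g(i)}$. By Proposition \ref{finite}, the solution $v_N$ of $\cN_N(a,v_N)+z_N=0$ converges to $v$. Put
\[
\lambda_i=L^0_i+\Gamma a+\sum_{j\ne i}L_{ij}v_N^j,\qquad\mathcal R_i=(\tau+L_{ii}^*L_{ii})^{-1}.
\]
Then $\|\lambda_i\|\le C$, and
\begin{equation}\label{target}
v_N^i=-\mathcal R_iL_{ii}^*\lambda_i-\mathcal R_iz^{g(i)} .
\end{equation}

{\it Step 2: the followers' laws.} Let $\nu_i$ be the probability measure proportional to $\exp\{-\|L_{ii}y+\lambda_i\|^2/(2\tau)\}\gamma(\dd y)$. It satisfies $\nu_i\le C\gamma$. Completing the square shows that under $\nu_i$ the integrals $\int h\,\dd y$, $h\in H$, are jointly Gaussian, with means $-\langle h,\mathcal R_iL_{ii}^*\lambda_i\rangle$ and covariance operator $\tau\mathcal R_i$.

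For $i\in g$, let $\zeta_i(y)$ be $\int z^g\dd y$ minus its $\nu_i$-mean. Its variance $s_g^2=\tau\langle z^g,\mathcal R_iz^g\rangle$ depends only on $g$ and lies in $[c,C]$. Put $k=K_N-\mathsf h(a)-1$. Theorem \ref{group} below, applied with $s=s_g$, provides a level $b_g$, and functions $\xi_i$ and constants $c_i$ for the members of $g$. Define
\[
\mu_i=c_i\exp\{-\xi_i(\zeta_i)/\tau\}\,\nu_i\le C\gamma,
\]
and let the $Y^i$ be independent with these laws. The mean of $\zeta_i$ under $\mu_i$ is $-s_g^2/\tau$. Gaussian regression on $\zeta_i$ gives
\[
\E\int h\,\dd Y^i=-\langle h,\mathcal R_iL_{ii}^*\lambda_i\rangle-\frac{\tau\langle h,\mathcal R_iz^g\rangle}{s_g^2}\cdot\frac{s_g^2}\tau .
\]
By (\ref{target}), $\E Y^i=v_N^i$.

{\it Step 3: the threat.} Let $\iota_g$ be the indicator of the alarm $\{\sum_{i\in g}\zeta_i(Y^i)>b_g\}$. It is a function of $S^g$ on $[0,t_0]$. Put $p_g=\E\iota_g$ and $\bar p=\sum_gp_g$. By Theorem \ref{group}, $k\bar p$ is at most $CNke^{-k/\tau}$ if $n=1$, and at most $CNk^{-1/(n-1)}$ if $n\ge2$. Since $K_N$ is supercritical, $k\bar p\to0$. Define
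\[
\pi=\frac{k\sum_gp_g(1-p_g)}{1-\bar p},\qquad\Pi=\sum_g\big(\pi+k(1-p_g)\big)\,\iota_g\prod_{g'\ne g}\frac{1-\iota_{g'}}{1-p_{g'}} .
\]
At most one term of the sum is nonzero, so $0\le\Pi\le(\pi+k)/(1-\bar p)=k+o(1)$. By independence, $\E[\Pi|\iota_g=1]=\pi+k(1-p_g)$, and hence $\E\Pi=\pi\to0$. These two identities imply
\begin{equation}\label{exact}
\E[\Pi|\iota_g]=\pi+k(\iota_g-p_g).
\end{equation}
Take $\beta$ from (H2) for the time $t_0$, and let the leader use
\[
\mathbf a=a+\varsigma\sqrt\Pi\,\beta .
\]
This strategy is nonanticipative. By (\ref{coin}), its harm is $\mathsf h(a)+\Pi\le K_N$ for large $N$.

{\it Step 4: verification.} By (\ref{coin}), (\ref{exact}) and the identities $\E Y^j=v_N^j$,
\[
\phi_i(y):=\tfrac12\E\big[\|U_0^i+\Gamma\mathbf a\|^2\,\big|\,Y^i=y\big]=\tfrac12\|L_{ii}y+\lambda_i\|^2+\xi_i(\zeta_i(y))+\text{const}.
\]
Thus $\mu_i=\mu_{\phi_i}$, and the optimal controls of Proposition \ref{gibbs} form a Nash equilibrium. Their costs $\tau\KL(\mu_i|\gamma)+\E\phi_i(Y^i)$ are bounded, because $\mu_j\le C\gamma$ for all $j$ and $\pi\to0$.

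Finally, $\E\|\mathbf a-a\|^2=\pi\|\beta\|^2\to0$, and independence gives $\E|M^N-M_N[v_N]|_*^2\le C/N$. By (\ref{Mconv}) and the Lipschitz property of $\sqrt{\mathsf J}$, we get $J_N^l\to\mathsf J(a,M[v])$.
\end{proof}

\subsection{The limit value}

Theorems \ref{negligible} and \ref{enforce} lead to the main result.

\begin{thm}\label{main}
Assume (H1)--(H4), fix $n\ge1$, and let $K_N\to\infty$.

(1) For $n=1$, the limit value is $\VS$ if $\limsup K_N/\log N<\tau$, and it is $\VT$ if $\liminf K_N/\log N>\tau$.

(2) For $n\ge2$, the limit value is $\VS$ if $K_N/N^{n-1}\to0$, and it is $\VT$ if $K_N/N^{n-1}\to\infty$.
\end{thm}

\begin{proof}
The supercritical cases follow from Theorem \ref{enforce}, (\ref{team}) and the lower bound after (\ref{jensen}).

Let $K_N$ be subcritical, and take an admissible sequence. Along any subsequence on which $J_N^l$ is bounded, $\bar a_N$ is bounded. Theorem \ref{negligible} and Proposition \ref{finite}(3) give $\cN(\bar a_N,v_N)\to0$, so $v_N-v(\bar a_N)\to0$. By (\ref{Mconv}) and (\ref{jensen}), $\liminf J^l_N\ge\VS$.

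Conversely, let $a$ attain $\VS$ and use the constant strategy $\mathbf a=a$, whose severity is eventually below $K_N$. The proof of Theorem \ref{enforce}, with $z=0$, $\Pi=0$ and $\mu_i=\nu_i$, gives Nash equilibria with bounded costs and $J_N^l\to\VS$.
\end{proof}

The two values differ already in simple cases. Take scalar states with $\dd X^i=\alpha^i\dd t+\dd W^i$, $x_0\equiv1$, $\dd X^l=\alpha^l\dd t$ and $x_0^l=0$. Take the running costs $(X^i-X^l)^2+\tau(\alpha^i)^2$ and $(M^N)^2+(\alpha^l)^2$, with no terminal costs. Then $\mathcal A=\tau+L^*L$ and (H1)--(H4) hold. Here $\VT=0$, since the mean can be driven to $0$ arbitrarily fast. On the other hand $\VS>0$, since it is attained by a continuous mean path starting at $1$.

\subsection{Controlled diffusion}

We now replace (H3) and (H4) by a condition that is part of Assumption (A3) in \cite{CS1}.

\begin{Ass}[H5]
The matrix $\begin{pmatrix}B^f\\E^f\end{pmatrix}(R^f)^{-1}\begin{pmatrix}B^f\\E^f\end{pmatrix}^{\!\top}$ is uniformly positive definite.
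\end{Ass}

\begin{thm}\label{controlled}
Assume (H1), (H2) and (H5). For every $n$ and every $K_N\to\infty$, the limit value is $\VT$. The leader only needs to observe $M^N$.
\end{thm}

\begin{proof}
The lower bound was noted after (\ref{jensen}). Fix a plain $a$ and $v\in\mathbb V$, and put $M=M[v]$ and $x^i_t=x_0^i+M_t-M_0$. By (H5), there is a deterministic $\hat\alpha^i_t$ minimizing $\alpha^\top R_t^f\alpha$ subject to
\[
B^f\alpha=\dot M-A^fx^i-C^fG_Nx^i-b^f,\qquad E^f\alpha=-D^fx^i-F^fG_Nx^i-\sigma^f,
\]
and its $L^2$ norm is bounded uniformly in $i$ and $N$. Under these controls, $X^i=x^i$ and $M^N=M$. If the leader uses $a$, its cost is $\mathsf J(a,M)$, and the followers' costs are at most some constant $\Lambda$.

Let $t_j\uparrow T$, and take $\beta_j$ from (H2) for the time $t_j$. The leader uses $a$ if $M^N=M$. Otherwise it uses $a+\varsigma\sqrt\Lambda\beta_j$, where $j$ is the first index such that the two paths differ on $[0,t_j]$. This strategy has severity at most $\mathsf h(a)+\Lambda$.

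Suppose that follower $i$ deviates to $\alpha^i$. On $\{M^N\ne M\}$, her cost conditional on the followers' randomness is at least $\Lambda$, by (\ref{coin}). On $\{M^N=M\}$, the quadratic variation of $\sum_jX^j$ is zero. Since the Brownian motions are independent, all the followers' diffusion coefficients and stochastic integrals vanish on this event. Put $\delta X=X-x$ and $\delta\alpha=\alpha^i-\hat\alpha^i$. Summing the state equations gives $B^f\delta\alpha=-C^f\sum_jG_N\delta X^j$. So $\delta X$ solves a homogeneous linear ODE and vanishes. Hence $B^f\delta\alpha=E^f\delta\alpha=0$, and the choice of $\hat\alpha^i$ shows that she gains nothing on this event either. The profile is thus a Nash equilibrium, and (\ref{team}) completes the proof.
\end{proof}

\section{Existence and estimates of equilibria in a single group}

This section supplies the result used in Theorem \ref{enforce}. Let $\gamma_s$ be the centered Gaussian law on $\R$ with variance $s^2$.

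\begin{thm}\label{group}
Fix $n\ge1$, $\tau>0$ and a compact set of values $s>0$. There are constants $C,k_0$ such that, for each such $s$ and each $k\ge k_0$, there exist $b\in\R$ and independent random variables $\zeta_1,\dots,\zeta_n$ with the following properties. Put
\[
\xi_j(x)=k\,\PP\Big(x+\sum_{i\ne j}\zeta_i>b\Big),\qquad p=\PP\Big(\sum_j\zeta_j>b\Big).
\]

(1) The law of $\zeta_j$ is $q_j=c_je^{-\xi_j/\tau}\gamma_s$, with $1\le c_j\le C$.

(2) $\E\zeta_j=-s^2/\tau$.

(3) $kp\le Cke^{-k/\tau}$ if $n=1$, and $kp\le Ck^{-1/(n-1)}$ if $n\ge2$.
\end{thm}

The proof rests on two lemmas. The first obtains the equilibrium by minimizing a potential in which the level $b$ is also a variable.

\begin{lemma}\label{existence}
For large $k$, there exist $b$ and $\zeta_1,\dots,\zeta_n$ satisfying (1), (2) and $|b|+kp\le C$.
\end{lemma}

\begin{proof}
For laws $q_1,\dots,q_n$ on $\R$ and $|b|\le\varrho$, consider
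\[
\Phi(q,b)=\tau\sum_j\KL(q_j|\gamma_s)+kp+b,
\]
where $p$ is computed under the product law. This function is weakly lower semicontinuous and has compact sublevel sets, so it has a minimizer. Taking $b=0$ and conditioning each $\gamma_s$ on $(-\infty,0]$ shows that the minimum is at most $\Phi_0=n\tau\log2$. At a minimizer, therefore,
\begin{equation}\label{potential}
b\le\Phi_0,\qquad\tau\sum_j\KL(q_j|\gamma_s)+kp\le\Phi_0+\varrho .
\end{equation}
For large $k$ this gives $p\le1/2$. If $b=-\varrho$, the entropy inequality for the event $\{\sum_j\zeta_j\le-\varrho\}$ and the Gaussian tail bound yield
\[
\Phi\ge\frac{\tau\varrho^2}{4ns^2}-\tau\log2-\varrho .
\]
Fix $\varrho>\Phi_0$ so large that the right side exceeds $\Phi_0$ for all the values $s$ considered. Then $|b|<\varrho$.

Minimizing in $q_j$ alone gives the formula in (1), with $\tau\log c_j=\tau\KL(q_j|\gamma_s)+kp$. This is nonnegative, and bounded by (\ref{potential}). Next, translate both $q_j$ and $b$ by a small number $x$. This leaves $p$ unchanged and changes $\Phi$ by $\tau(x\E\zeta_j+x^2/2)/s^2+x$. The linear term must vanish, which is (2).
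\end{proof}

Let $n\ge2$. Each $\xi_j$ is then continuous and increases strictly from $0$ to $k$. So there are $\ell\in(0,k)$ and points $x_j$ with
\[
\xi_j(x_j)=\ell\quad\text{for all }j,\qquad\sum_jx_j=b.
\]
Write $\Xi_j=\xi_j(\zeta_j)$, so that $\E\Xi_j=kp$. If $\sum_j\zeta_j>b$, then $\zeta_j>x_j$ for some $j$. Hence
\begin{equation}\label{union}
kp\le\sum_j\E[\Xi_j;\zeta_j>x_j]=\sum_j\E[\Xi_j;\Xi_j>\ell].
\end{equation}

\begin{lemma}\label{level}
Let $n\ge2$ and let $k$ be large. Either $kp\le Cke^{-k/(2\tau)}$, or $\ell+\max_j|x_j|\le C$.
\end{lemma}

\begin{proof}
Since $q_j\le C\gamma_s$ and $|b|\le C$, there is a constant $\varrho_1$ with $\xi_j(\varrho_1)\ge k/2$ and $\PP(\zeta_j>-\varrho_1)\ge1/2$. The latter gives $\xi_j(-\varrho_1)\le2kp\le y_0$ for a constant $y_0>0$. Thus $\xi_j^{-1}([y_0,k/2])\subset[-\varrho_1,\varrho_1]$.

The density of $\sum_{i\ne j}\zeta_i$ with respect to $\gamma_{s\sqrt{n-1}}$, at a point $y$, is
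\[
\E\prod_{i\ne j}c_i\exp\Big\{-\frac1\tau\xi_i\Big(\frac y{n-1}+\tilde\zeta_i\Big)\Big\},
\]
where the $\tilde\zeta_i$ are the deviations of $n-1$ independent $\gamma_s$-variables from their average. This density is positive, continuous and nonincreasing in $y$. Now $\xi_j'(x)$ is $k$ times the Lebesgue density of the same sum at $b-x$. Consequently
\[
\xi_j'(x')\ge c\,\xi_j'(x)\qquad\text{for }-\varrho_1\le x\le x'\le\varrho_1 .
\]
By a change of variables, $\Xi_j$ has on $[y_0,k/2]$ a density $e^{-y/\tau}w_j(y)$, with $w_j(y')\le Cw_j(y)$ for $y\le y'$. Since $kp=\E\Xi_j\ge c\inf_{[y_0,y_0+1]}w_j$, we get $w_j\le Ckp$ on $[y_0+1,k/2]$. Also $\E[\Xi_j;\Xi_j>k/2]\le Cke^{-k/(2\tau)}$, by (1). If $\ell\ge y_0+1$, inequality (\ref{union}) therefore gives
\[
kp\le C(1+\ell)e^{-\ell/\tau}\,kp+Cke^{-k/(2\tau)} .
\]
This implies the first alternative unless $\ell\le C$. In that case $x_j\le\varrho_1$ for all $j$, and $\sum_jx_j=b$ bounds the $x_j$ from below.
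\end{proof}

\begin{proof}[Proof of Theorem \ref{group}]
By Lemma \ref{existence}, only (3) remains. For $n=1$, we have $\xi_1=k\mathbf 1_{(b,\infty)}$, and (1) gives $p\le Ce^{-k/\tau}$.

For $n\ge2$, we may assume the second alternative of Lemma \ref{level}. Then $q_i$ has Lebesgue density at least $c$ on $[x_i-1,x_i]$. For $0<x\le1$ it follows that
\[
\xi_j(x_j+x)\ge k\prod_{i\ne j}q_i\big([x_i-x/n,x_i]\big)\ge ckx^{n-1}.
\]
Use (\ref{union}), property (1), the monotonicity of $\xi_j$ and the bound $ye^{-y/\tau}\le Ce^{-y/(2\tau)}$ to obtain
\[
kp\le C\int_0^1e^{-ckx^{n-1}}\dd x+Ce^{-ck}\le Ck^{-1/(n-1)}.\qedhere
\]
\end{proof}

\section{Concluding remarks}

Under (H1)--(H4), we have located the severity at which the graphon Stackelberg value gives way to the team optimum. It is $\tau\log N$ when the followers are observed individually, and of order $N^{n-1}$ when they are observed in groups of $n\ge2$. The threats used above the threshold are carried out with vanishing probability and at vanishing expected cost. Under (H5), the followers can remove their own noise, and there is no diverging threshold.

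The scope of these results is limited in several ways. The followers have deterministic initial states and use private controls in the weak formulation. Their equilibrium is exact, has bounded costs and is selected by the leader; we do not claim that the threats of Theorem \ref{enforce} have no other equilibria. The group size is fixed, and the finite network is constant on pairs of groups. We have not determined the value at the critical scales, such as $K_N=cN^{n-1}$. Diffusion coefficients covered by neither (H3) nor (H5), in particular purely state-dependent ones, also remain open.

\end{document}
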